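# Unbounded fractionality of the multiflow feasibility problem with a single large demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirai proved that the undirected multiflow feasibility problem has bounded fractionality whenever the demand graph has no matching of size three. We show that, outside this class, one large demand suffices to destroy the conclusion. Every nonempty rational polytope is affinely isomorphic to the set of solutions of a three-commodity problem with demands $1,1,D$, and such problems can require denominators exponential in $D$.

We also bound what can be achieved approximately. For three commodities with distinct terminals and demands $d_1\ge d_2\ge d_3\ge1$, and for even $k\le d_1/200$, the worst-case demand lost by $1/k$-integral multiflows is $\Theta(\min\{d_3,d_1/k\})$. If one arbitrary demand must be met in full, then the fraction of $r$ further unit demands that can be guaranteed with denominators depending only on $r$ lies between $\Omega(1/\log r)$ and $O(\log\log r/\log r)$.

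## 1 Introduction

Let $G$ be an undirected graph with integer edge capacity $c$. Let $H=(S,R)$ be a simple graph on a set $S$ of nodes of $G$, the *demand graph*, and let $q$ give each edge of $H$ a positive integer *demand*. A *multiflow* $f=(\mathcal P,\lambda)$ is a set of paths with positive weights, each path joining the ends of an edge of $H$. Its *load* $f^e$ on an edge $e$ of $G$ must be at most $c(e)$, and the total weight $f(st)$ of its paths between $s$ and $t$ must be at most $q(st)$. The *loss* of $f$ is $\sum_{st\in R}(q(st)-f(st))$. The *multiflow feasibility problem* reads:

(1.1) Find a multiflow of loss zero.

Such a multiflow, and a problem that has one, are called *feasible*. A multiflow is *$1/k$-integral* if $k\lambda$ is integer-valued. A family of demand functions has *bounded fractionality* if there is one $k$ such that every feasible problem with demand function in the family has a $1/k$-integral feasible multiflow. The *Euler condition* says that the capacities and demands at each node have an even sum.

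Karzanov [10] asked for which $H$ the family of all demand functions has bounded fractionality. Hu [7] had obtained $k=2$ for two commodities, and Lomonosov [13] had shown that no $k$ works for three; see also [17, Chapter 70]. After further positive results, including [9, 13], Hirai [5] settled the last case $K_3+K_3$. Write $\nu(H)$ for the matching number of $H$.

**Theorem 1.1** ([5] and the work cited there)**.** *If $\nu(H)\le2$, then every feasible problem has a $1/24$-integral feasible multiflow. If $\nu(H)\ge3$, then the fractionality is unbounded.*

Hirai [6] extended the method to weighted maximization. Li and Liu recently proved Karzanov's half-integrality conjecture, which replaces $24$ by the optimal constant $4$; see the account in [12, Section II-E]. What remains is to ask whether the hypothesis can be weakened:

*How much of Theorem 1.1 survives for $\nu(H)\ge3$ if most demands are small, or if some demand may be lost?*

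There is reason to hope for a positive answer. If all demands are bounded, then so is the fractionality (Lemma 3.3). To our knowledge, in the earlier examples of unbounded fractionality at least two demands grow with the denominator. Our first result shows that one is enough.

**Theorem 1.2.** *Let $H$ be a matching of size three.*

(1) *For every nonempty rational polytope $P$ there is a problem with demands $1,1,D$ whose feasible multiflows, recorded by the load of each commodity on each edge, form a polytope affinely isomorphic to $P$.*

(2) *For all $n\ge2$ and $D\ge300n$ there is a feasible problem with demands $1,1,D$ that has a $1/k$-integral feasible multiflow only if $2^n-1$ divides $k$.*

Doubling all data gives examples with demands $2,2,2D$ that satisfy the Euler condition. Encodings of linear programs by multicommodity flows are due to Itai [8] and to De Loera and Onn [2]. The new feature here is that two of the three undirected commodities have demand one.

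Theorem 1.2 yields the following refinement of Theorem 1.1, which is the case $j=0$ of part (1).

**Corollary 1.3.** (1) *Fix a graph $F$ and an integer $j\ge0$. Put arbitrary demands on the edges of $F$, and add at most $j$ unit demands between arbitrary old or new terminals. The resulting family has bounded fractionality if and only if $\nu(F)\le\max\{0,2-j\}$.*

(2) *If every edge of $H$ lies in a matching of size three, then a family of demand functions on $H$ has bounded fractionality if and only if it is finite.*

**Approximate solutions.** Let $\mathrm{loss}_k(q)$ be the maximum, over all feasible problems with demand function $q$, of the least loss of a $1/k$-integral multiflow. There are two obvious ways to keep this small. One can discard commodities until Theorem 1.1 applies, or one can scale down and round. For disjoint unions of stars and triangles, such as $K_3+K_3+K_2$, nothing is essentially better.

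**Theorem 1.4.** *There is an absolute constant $c_0>0$ with the following properties.*

(1) *If $H$ has a matching of size three with demands $d_1\ge d_2\ge d_3$, and $d_1\ge200k$, then*
$$\mathrm{loss}_k(q)\ge c_0\min\{d_3,d_1/k\}.$$

(2) *Let $H$ be a vertex-disjoint union of at least three stars and triangles, and let $d_1\ge d_2\ge d_3\ge\cdots$ list the largest demand in each component. If $k$ is a multiple of $24$, or if $H$ is a matching and $k$ is even, then*
$$\mathrm{loss}_k(q)\le|R|^2\min\{d_3,d_1/k\}.$$

In particular, for demands $1,1,D$ the loss stays above a constant unless $k=\Omega(D)$. With many unit demands, almost all of them can be lost.

**Theorem 1.5.** *There is a constant $C$ such that the following holds for all sufficiently large $r$. Consider problems in which $H$ is a matching of size $r+1$, with $r$ unit demands and one arbitrary demand $D$.*

(1) *For every $k$ there is such a problem, feasible and satisfying the Euler condition, in which every $1/k$-integral multiflow that meets $D$ routes at most $Cr\log\log r/\log r$ of the other demands in total.*

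(2) *There is $k=k(r)$ such that every feasible problem of this kind has a $1/k$-integral multiflow that meets $D$ and routes at least $1/(C\log r)$ of each other demand.*

Section 2 explains how the large commodity constrains the small ones. Section 3 proves Theorem 1.2, Corollary 1.3 and Theorem 1.4 from a single construction. Section 4 proves Theorem 1.5, and Section 5 discusses what is left open.

**Notation.** Parallel edges are allowed, and walks are tacitly shortened to paths. For a function $x$ on the arcs of a digraph, $\partial x(v)$ is the sum of $x$ over the arcs leaving $v$ minus the sum over the arcs entering $v$. We write $\|\cdot\|$ for the $\ell_1$-norm. For $\phi:X\to Y$ and $\xi\in\mathbf R^X$, put $\phi_*\xi(y)=\sum_{\phi(a)=y}\xi(a)$.

## 2 Constraints imposed by one commodity

Forcing an orientation by means of an extra commodity is a familiar device in hardness proofs [3, 18]. We use a version in which the other commodities may also travel against the orientation.

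Let $N=(V,A)$ be a digraph, and let $\theta:V\to\mathbf Z$ have sum zero. Add two nodes $s_0,t_0$. At each $v\in V$, add either arcs $s_0v$ or arcs $vt_0$ until the out-degree of $v$ minus its in-degree is $\theta(v)$. Then $s_0$ and $t_0$ have the same degree $D$, and
$$D\le|A|+\|\theta\|/2. \tag{2.1}$$
Let $G(N,\theta)$ be the resulting graph, with unit capacities. It is an undirected supply graph; the directions are kept only for bookkeeping. The *large* commodity has demand $D$ between $s_0$ and $t_0$. The other commodities are *small* and have their terminals in $V$.

**Lemma 2.1.** (1) *If the small demands can be routed inside $N$ with a load $x\le\mathbf 1$ satisfying $\partial x=\theta$, then the whole problem is feasible.*

(2) *For every function $h$ on the nodes of $G(N,\theta)$,*
$$\sum_{\text{arcs }uv}(h(v)-h(u))=D\,(h(t_0)-h(s_0))-\sum_{v\in V}\theta(v)h(v).$$

*Proof.* For (1), extend $x$ by zero to the new arcs. Then $\mathbf 1-x$ is a nonnegative flow that is conserved on $V$ and has value $D$. For (2), collect the coefficient of each $h(v)$. □

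A small path contributes $2$ to $\partial x(v)$ per unit weight if both of its arcs at $v$ leave $v$. It contributes $-2$ if both enter $v$, and $0$ if it passes straight through. So at a node with $\theta(v)=0$, the equation $\partial x=\theta$ balances the two kinds of turns. This will let us equate amounts of different commodities, however small these amounts are.

The next lemma transfers lower bounds to larger demands.

**Lemma 2.2.** *Add a unit-capacity edge $e=ab$ to $G$, and raise the demand of $ab$ by one, creating this demand if necessary. Then feasibility is preserved, and the least loss of a $1/k$-integral multiflow does not decrease.*

*Proof.* The first claim is clear. Take a $1/k$-integral multiflow for the new problem. Suppose it has an $(a,b)$-path avoiding $e$ and a path of another commodity through $e$. Move weight $1/k$ of the first onto $e$, and reroute the same weight of the second along the first. Repeat as long as possible.

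Now delete all paths through $e$. If only commodity $ab$ used $e$, also discard any excess over its old demand; this commodity gives up at most one unit altogether. Otherwise all of commodity $ab$ was on $e$, and at most one unit is deleted in total. The total demand also drops by one, so the loss does not increase. □

## 3 Three commodities

### 3.1 Construction

Indices $i,j$ range over the signs $\pm1$. The input is an integer $d\ge1$, a finite set $X$, and maps $\phi^{ij},\psi^{ij}:X\to Y^{ij}$ to finite sets. For $i=j$, both maps are the identity of $X$. Define
$$Q=\{\xi\in\mathbf R_+^X\mid\|\xi\|=1,\ \phi^{ij}_*\xi=\psi^{ij}_*\xi\text{ for all }i,j\}.$$

Every node receives a position $(h_1,h_2,h_0)\in\mathbf R^3$, and different nodes may share a position. We call $h_0$ the *height*. The named nodes are as follows, where $a\in X$ and $y\in Y^{ij}$.

| node | position | node | position |
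|---|---|---|---|
| $s_1,\ t_1$ | $(\mp25/2,0,3/2)$ | $s_2,\ t_2$ | $(0,\mp25/2,-3/2)$ |
| $T^i$ | $(9i,0,5)$ | $\bar T^j$ | $(0,9j,-5)$ |
| $B^i$ | $(6i,0,-5)$ | $\bar B^j$ | $(0,6j,5)$ |
| $B^0$ | $(0,0,-5)$ | $\bar B^0$ | $(0,0,5)$ |
| $u^{ij}_a$ | $(3i,j,-1)$ | $v^{ij}_a$ | $(i,3j,1)$ |
| $w^{ij}_y$ | $(4i,4j,0)$ | | |

For each $(i,j,a)$ we form two paths, a *row* and a *column*:
$$\begin{array}{ll}
\text{row:}& T^{-i},\ u^{-i,j}_a,\ (0,3j,2),\ v^{ij}_a,\ (2i,3j,2),\ w^{ij}_{\phi^{ij}(a)},\ T^i,\\[2pt]
\text{column:}& \bar T^{-j},\ v^{i,-j}_a,\ (3i,0,-2),\ u^{ij}_a,\ (3i,2j,-2),\ w^{ij}_{\psi^{ij}(a)},\ \bar T^j.
\end{array}$$
An entry written as a position is a new node, called a *bend* of that row or column. An edge that occurs in several rows, or in several columns, is included only once.

The *red* edges are:

- the edges of the rows;
- edges from each column bend with $h_1=3i$ to $B^0$ and to $B^i$;
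- $d$ parallel copies of each of $s_1T^-$, $s_1B^-$, $t_1T^+$, $t_1B^+$.

The *blue* edges are:

- the edges of the columns;
- edges from each row bend with $h_2=3j$ to $\bar B^0$ and to $\bar B^j$;
- $d$ parallel copies of each of $s_2\bar T^-$, $s_2\bar B^-$, $t_2\bar T^+$, $t_2\bar B^+$.

Direct every edge upward to obtain $N$. Let $\theta$ be $-d$ on the five nodes of height $5$, be $d$ on the five nodes of height $-5$, and vanish elsewhere. Our supply graph is $G(N,\theta)$, with $s_0$ at $(0,0,-20)$ and $t_0$ at $(0,0,20)$. Commodity $l\in\{0,1,2\}$ joins $s_l$ and $t_l$, and the demands are $D,d,d$ respectively. Since $|A|\le80|X|+8d$, (2.1) gives
$$D\le80|X|+13d. \tag{3.1}$$

Give each edge the length $\ell=|\Delta h_0|\ge1$. Along a row, the triples $(|\Delta h_1|,|\Delta h_2|,|\Delta h_0|)$ are
$$(6,1,6),\ (3,2,3),\ (1,0,1),\ (1,0,1),\ (2,1,2),\ (5,4,5).$$
On the other red edges they are $(3,0,3)$, $(3,2,3)$, $(7/2,0,7/2)$ or $(13/2,0,13/2)$. The triples on blue edges arise by exchanging the first two entries. Edges at $s_0$ or $t_0$ have length at least $15$. Hence:

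(3.2) We have $|\Delta h_1|=\ell$ on red edges and $|\Delta h_1|\le\ell-1$ on all other edges. The same holds for $h_2$ and blue edges.

### 3.2 Tight paths

Put $L_l=h_l(t_l)-h_l(s_l)$, so that $L_0=40$ and $L_1=L_2=25$. A path of commodity $l$ is *tight* if $h_l$ increases by $\ell(e)$ on each of its edges $e$. A tight path has length $L_l$. By (3.2), any other path of commodity $l$ has length at least $L_l+1$.

**Lemma 3.1.** *Let $f$ be a multiflow of loss $\epsilon$, and let $x$ be the load of its tight paths of commodities $1$ and $2$. Then*
$$\sum_{v\in V}|\partial x(v)-\theta(v)|\le3280\,\epsilon.$$
*If $\epsilon=0$, then all paths are tight and all edges are saturated.*

*Proof.* By Lemma 2.1(2), the total length of the edges is $40D+50d$. This equals the sum of $L_l$ times the demand of commodity $l$. Writing $l(P)$ for the commodity of $P$, we obtain the usual formula for the duality gap (compare [5, (2.4)]):
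$$\sum_e\ell(e)(1-f^e)+\sum_P\lambda(P)\bigl(\ell(P)-L_{l(P)}\bigr)\le40\epsilon. \tag{3.3}$$
This proves the last assertion. It also shows that the paths that are not tight have total weight at most $40\epsilon$.

Delete these paths. The loss becomes at most $41\epsilon$, so by (3.3) the unused capacity $z$ satisfies $\|z\|\le1640\epsilon$. Tight paths of commodity $0$ are directed, so their load is conserved on $V$. Hence $\theta=\partial\mathbf 1=\partial x+\partial z$ on $V$, and $\|\partial z\|\le2\|z\|$. □

Tight paths of commodity $1$ use only red edges, in the direction of increasing $h_1$. There are two kinds:

- $s_1,T^-$, then one entire row, then $T^+,t_1$;
- $s_1,B^-,n,B^0,n',B^+,t_1$, where $n$ and $n'$ are column bends with $h_1=-3$ and $h_1=3$.

A tight path cannot change rows. Indeed, apart from $T^\pm$, rows meet only at nodes $w^{ij}_y$, and the only red edge at such a node on the side away from $h_1=0$ goes to $T^i$. The description for commodity $2$ is symmetric.

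Let $\rho^{ij}(a)$ and $\kappa^{ij}(a)$ be the weights of the tight small paths that run along row and column $(i,j,a)$, respectively. At the nodes $u,v,w$, rows have local minima of height and columns have local maxima. At $T^\pm$, commodity $1$ has local maxima. Therefore
$$\begin{aligned}
\partial x(u^{ij}_a)&=2\bigl(\rho^{-i,j}(a)-\kappa^{ij}(a)\bigr),\\
\partial x(v^{ij}_a)&=2\bigl(\rho^{ij}(a)-\kappa^{i,-j}(a)\bigr),\\
\partial x(w^{ij}_y)&=2\bigl(\phi^{ij}_*\rho^{ij}(y)-\psi^{ij}_*\kappa^{ij}(y)\bigr),\\
\partial x(T^\pm)&=-2\textstyle\sum_{i,j}\|\rho^{ij}\|.
\end{aligned} \tag{3.4}$$
At a bend, $\partial x$ is twice the weight of commodity $2$ through it minus twice the weight of commodity $1$.

The first two lines of (3.4) link the eight vectors $\rho^{ij},\kappa^{ij}$ into two cycles,
$$\rho^{++},\ \kappa^{-+},\ \rho^{--},\ \kappa^{+-}\qquad\text{and}\qquad\rho^{+-},\ \kappa^{--},\ \rho^{-+},\ \kappa^{++}.$$
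The nodes $w^{++}_y$ link $\rho^{++}$ to $\kappa^{++}$. Thus, with $\eta=\sum_{v\in V}|\partial x(v)-\theta(v)|$, we have:

(3.5) Any two of the eight vectors are at $\ell_1$-distance at most $\eta/2$.

**Proposition 3.2.** (1) *For $d=1$, the commodity loads of the feasible multiflows are in affine bijection with $Q$. The multiflow corresponding to $\xi$ sends $\xi(a)/8$ along each row $(i,j,a)$.*

(2) *If all maps $\phi^{ij},\psi^{ij}$ are permutations of $X$ and $|X|\ge d$, then the problem is feasible.*

*Proof.* Take $\xi\in Q$; in case (2), take the uniform vector. Send $d\xi(a)/8$ along each row and column with index $a$. Send the same amount of the other small commodity through each of its two bends.

For each $i$, the column bends with $h_1=3i$ receive $d/2$ in total. So these amounts combine at $B^0$ into tight paths of the second kind, of total weight $d/2$. The rows also carry $d/2$. The same holds for commodity $2$. Spread the flow evenly over parallel edges.

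In both cases all loads are at most $1/2$. The equation $\partial x=\theta$ holds at the nodes $u,v,w$ by (3.4), and at the bends by construction. At each node of height $\pm5$, a weight $d/2$ turns in the required direction. At each small terminal, $d/2$ goes up and $d/2$ goes down. Lemma 2.1(1) now gives feasibility.

Conversely, let $d=1$ and let $f$ be feasible. Then $\eta=0$ by Lemma 3.1. By (3.5), the eight vectors have a common value $\xi/8$, and (3.4) gives $\xi\in Q$. The equations at the bends determine the remaining small loads. Since all edges are saturated, the large commodity has load $\mathbf 1-x$. So all loads are affine functions of $\xi$, and they determine $\xi$. □

### 3.3 Exact solutions

**Proof of Theorem 1.2.** We first express a homogeneous system in the form $Q$. Similar universality statements for equations between marginals appear in [2, 15].

Let $M$ be an integer matrix with column set $J$, each of whose columns has norm at most an integer $\omega\ge1$. Put $X=J\times\mathbf Z/\omega\mathbf Z$. Let $\phi^{+-}$ be the identity, and let $\psi^{+-}(b,p)=(b,p+1)$. These maps force $\xi(b,p)$ to have a value $y_b$ independent of $p$.

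Let $Y^{-+}$ consist of the row indices of $M$ and one extra element $*$. For each $b$ and each row index $e$, let $\phi^{-+}$ send exactly $\max\{M_{eb},0\}$ of the pairs $(b,p)$ to $e$. All remaining pairs go to $*$. Define $\psi^{-+}$ in the same way from $-M$. The equation at $e$ is $(My)_e=0$, and the equation at $*$ follows from the others. Hence
$$Q\cong\{y\ge0\mid My=0,\ \omega\|y\|=1\}. \tag{3.6}$$

For (1), we may assume that $P=\{y\in\mathbf R^n_+\mid M'y=b'\}$ with integer data. Choose an integer $K\ge\max_{y\in P}\|y\|$. Add variables $y_0,y_{n+1}$, and use the system
$$M'(y_1,\dots,y_n)^{\mathsf T}=b'y_0,\qquad y_1+\dots+y_{n+1}=Ky_0.$$
The normalization in (3.6) fixes $y_0=1/(\omega(K+1))$. So $Q$ is affinely isomorphic to $P$, and Proposition 3.2(1) applies.

For (2), use the equations $y_{b+1}=2y_b$ for $1\le b<n$, with $\omega=3$. Then $Q$ is a single point, with $y_1=1/(3(2^n-1))$. Every feasible multiflow therefore sends exactly $1/(24(2^n-1))$ along some row. By (3.1), the large demand is at most $240n+13\le300n$. Lemma 2.2 raises it to any prescribed $D\ge300n$. □

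For Corollary 1.3 we also need a direct consequence of the immersion theorem.

**Lemma 3.3.** *Every single demand function has bounded fractionality.*

*Proof.* Suppose not. Choose feasible unit-capacity graphs $G_1,G_2,\dots$ in turn, so that $G_n$ has no $1/k_n$-integral feasible multiflow. Here $k_n$ is a common denominator of rational feasible multiflows in $G_1,\dots,G_{n-1}$.

Label the terminals by their names, and give all other nodes one further label. Robertson and Seymour [16] proved that, in any infinite sequence of graphs with vertex labels from a finite set, some graph has a label-preserving immersion in a later one. That is, its vertices map injectively and its edges map to edge-disjoint paths. An immersion of $G_m$ in $G_n$, with $m<n$, carries a $1/k_n$-integral feasible multiflow to $G_n$. This is a contradiction. □

**Proof of Corollary 1.3.** By Theorem 1.2(2) and Lemma 2.2, a family has unbounded fractionality if it contains arbitrarily large demands on edges that lie in matchings of size three. Together with Lemma 3.3, this gives (2).

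It also gives (1) when $\nu(F)\ge1$ and $\nu(F)+j\ge3$. If $\nu(F)+j\le2$, apply Theorem 1.1. If $F$ has no edges, there are finitely many demand functions up to renaming, and Lemma 3.3 applies. □

### 3.4 Approximate solutions

We use expanders in the following form. There is $\alpha>0$ such that every finite set $X$ has two permutations $\pi_1,\pi_2$ satisfying
$$|\pi_1(Z)\mathbin\triangle Z|+|\pi_2(Z)\mathbin\triangle Z|\ge\alpha|Z|\qquad(Z\subseteq X,\ |Z|\le|X|/2).$$
For large $X$, this follows from the spectral gap of the $4$-regular graph given by two random permutations [4]. For the finitely many remaining sizes, take a cyclic permutation. Integrating over level sets, we obtain
$$\|\pi_{1*}\rho-\rho\|+\|\pi_{2*}\rho-\rho\|\ge\alpha\|\rho\| \tag{3.7}$$
for every $\rho\ge0$ that is supported on at most half of $X$.

**Proof of Theorem 1.4.** (1) Put
$$d=\min\{d_3,\lfloor d_1/(200k)\rfloor\}\ge\tfrac1{400}\min\{d_3,d_1/k\}.$$
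Apply the construction with $|X|=2kd$. Let all maps $\phi^{ij}$ be the identity, and let $\psi^{+-}=\pi_1$ and $\psi^{-+}=\pi_2$. The problem is feasible by Proposition 3.2(2). By (3.1), $D\le173kd\le d_1$.

Take a $1/k$-integral multiflow of loss $\epsilon$, and put $\rho=\rho^{++}$. By (3.5) and the equations (3.4) at $w^{+-}$ and $w^{-+}$, each term on the left of (3.7) is at most $3\eta/2$. The equation at $T^+$ gives $2\sum\|\rho^{ij}\|\ge d-\eta$. Together with (3.5), this yields $\|\rho\|\ge(d-4\eta)/8$.

The entries of $\rho$ are multiples of $1/k$ with sum at most $d$. So at most $kd=|X|/2$ of them are nonzero, and (3.7) gives
$$\alpha(d-4\eta)/8\le3\eta.$$
Since $\eta\le3280\epsilon$, the loss is at least an absolute constant times $d$. Lemma 2.2 transfers this bound to $q$.

(2) Keep only the first two components. Theorem 1.1, or Hu's theorem if $H$ is a matching, gives a $1/k$-integral multiflow of loss at most $|R|d_3$.

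For the other bound we may assume $k>|R|$. Multiply a feasible multiflow by $1-|R|/k$. Round the load of each commodity on each edge up to a multiple of $1/k$. The rounded loads still respect $c$, because every nonzero capacity is at least $1$. Within its own rounded loads, each commodity has a $1/k$-integral flow of its scaled value, by the integrality of single-commodity flows. The loss is at most $|R|^2d_1/k$. □

## 4 Many unit demands

The proof of Theorem 1.5(1) uses a graph in which every route of a small commodity has many turns. The fractional solution balances these turns against one another. A $1/k$-integral solution meets only a tree-like part of the graph, and cannot do so. The underlying grid compares long axis-parallel moves with short diagonal ones, as in the definition of metric cotype [14].

### 4.1 Construction

Let $m\ge3$. Take nodes $(p,z)$ with $p\in\{1,\dots,m\}^m$ and $0\le z\le m$. *Layer* $z$, for $1\le z\le m$, consists of all arcs from $(p,z-1)$ to $(p\pm e_z,z)$, where $e_z$ is the $z$th unit vector.

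Each line parallel to $e_z$ gives two zigzag paths in layer $z$, each with $m$ nodes. Extend every zigzag at both ends by a new leaf. The new arc leaves the old end if that end has height $z-1$, and enters it if that end has height $z$. The two leaves of a zigzag are the terminals of a unit demand. This defines a digraph $N_0$ with $r=2m^m$ unit demands.

Let $\theta$ be out-degree minus in-degree in $N_0$. The leaves and the nodes of height $0$ or $m$ are sources or sinks, and we call them *outer*. The other nodes, called *middle*, have in-degree and out-degree $2$. So $\theta$ is supported on the outer nodes, and $\|\theta\|=2r+4m^m=4r$.

Given $k$, put $g=2m^22^mkr$. Replace the subgraph on the middle nodes by a finite covering graph whose undirected girth exceeds $g$. Let $K$ be its number of sheets. Such a covering exists: label the edges by distinct generators of a finite group whose Cayley graph has girth greater than $g$, and take the associated covering.

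Keep one copy of each outer node. Replace an arc between an outer node and a middle node by arcs to or from all $K$ copies of the latter. Replace an arc between two outer nodes by $K$ parallel arcs. Call the result $N$, and let $\theta$ be zero on its middle nodes.

Each small commodity can send $1/K$ along every copy of every arc of its zigzag. The total load is $x=\mathbf 1/K$, and $\partial x=\theta$. Hence the problem on $G(N,\theta)$ is feasible by Lemma 2.1(1). It satisfies the Euler condition, because $\theta$ is odd exactly at the small terminals.

### 4.2 Counting turns

**Proof of Theorem 1.5(1).** Let $f$ be a $1/k$-integral multiflow that meets $D$. The large commodity saturates the edges at $s_0$ and $t_0$, so the small paths lie in $N$. There are at most $kr$ small paths; let $\Lambda$ be their total weight. Applying Lemma 2.1(2) to the indicator of $U\cup\{t_0\}$ gives:

(4.1) If no arc of $N$ leaves $U\subseteq V$, then the small paths have load at most $-\theta(U)$ on the cut $\delta(U)$.

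Apply this to each single sink and to the complement of each single source. If $o(P)$ denotes the number of outer nodes on $P$, then
$$\sum_{P\text{ small}}\lambda(P)\,o(P)\le\|\theta\|=4r. \tag{4.2}$$

Split a small path $P$ into *runs*, the maximal subpaths that are directed forward or backward. A *turn* is a node where two consecutive runs meet. Suppose that $P$ belongs to a commodity of layer $z$, and give each leaf the coordinates of its neighbor in $N_0$. The coordinate $p_z$ differs by $m-1$ between the ends of $P$, and it changes by at most $1$ along each run. So $P$ has at least $m-1$ runs.

Let $P'$ consist of the first $m-1$ runs of $P$. It has $m-2$ turns. It has at most $2m^2$ nodes, since a run has at most $m+2$ arcs.

Let $W$ be the set of middle nodes that are reachable by a directed path, possibly trivial, from a middle node of some $P'$. Each middle node reaches at most $2^m$ middle nodes, so $|W|\le g$. Thus $W$ induces a forest. Root each of its trees.

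Let $U$ consist of all sinks of $N$, together with those non-root nodes of $W$ whose parent arc points toward them. No arc leaves $U$. Indeed, an arc out of a node of $U\cap W$ ends either at a sink or at a child of that node, and this child belongs to $U$. Also $-\theta(U)=2r$.

Consider a maximal subpath $Z$ of $P'$ consisting of middle nodes. It lies in the forest. Set aside its two ends and its node closest to the root. Every other node $v$ of $Z$ is adjacent on $Z$ to its parent and to one child. Suppose that $v$ is a turn.

- If both arcs enter $v$, then $v\in U$ and the child is not in $U$.
- If both arcs leave $v$, then $v\notin U$ and the child is in $U$.

In either case the arc to the child lies in $\delta(U)$, and different turns give different arcs.

There are at most $o(P)$ subpaths $Z$, and at most $o(P)$ turns at outer nodes. Hence
$$m-2\le|P\cap\delta(U)|+4\,o(P).$$
Summing with weights $\lambda(P)$ and using (4.1) and (4.2), we obtain
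$$(m-2)\Lambda\le18r.$$

For general large $r$, take the largest $m$ with $2m^{m+1}\le r$. Then $m=\Theta(\log r/\log\log r)$. Use $\lfloor r/(2m^m)\rfloor$ disjoint copies of $N_0$ in place of $N_0$; the argument is unchanged. Put each of the remaining commodities, of which there are at most $r/m$, on an isolated edge. The small commodities then receive at most $18r/(m-2)+r/m$ in total. □

### 4.3 The positive bound

**Proof of Theorem 1.5(2).** Let $T$ be the set of the $2r$ small terminals $s_i,t_i$. Let $\mathcal Z$ consist of the nonnegative half-integral vectors $y$, indexed by the pairs in $T$ and of sum at most $r$, that can be routed half-integrally together with the large demand.

We use Bourgain's theorem [1] in the form given in [11]. There is an integer $L=O(\log r)$ such that every semimetric $\mu$ on $T$ admits a random $1$-Lipschitz function $\pi:T\to\mathbf R$ with $\mathbf E|\pi(a)-\pi(b)|\ge\mu(a,b)/L$ for all $a,b$. We claim that
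$$\max_{y\in\mathcal Z}\langle\mu,y\rangle\ge\frac1L\sum_{i=1}^r\mu(s_i,t_i). \tag{4.3}$$

Fix $\pi$ such that $\sum_i|\pi(t_i)-\pi(s_i)|$ is at least the right-hand side. Name the terminals so that $\pi(s_i)\le\pi(t_i)$. Join a new node $s'$ to all $s_i$, and a new node $t'$ to all $t_i$, by unit edges. The two-commodity problem with demand $r$ on $s't'$ and the large demand is feasible. By Hu's theorem [7], it has a half-integral solution.

In this solution, commodity $s't'$ saturates the new edges. Removing them gives $y\in\mathcal Z$ with $\langle\mu,y\rangle\ge\sum_i(\pi(t_i)-\pi(s_i))$. This proves (4.3).

It follows that some $\bar y\in\operatorname{conv}\mathcal Z$, regarded as a capacity on the complete graph on $T$, can carry $1/L$ of each unit demand. Otherwise, separation would give nonnegative edge lengths whose shortest-path semimetric violates (4.3).

The convex coefficients and this routing solve a rational linear system that depends only on $r$ and $\mathcal Z$. For fixed $r$ there are finitely many possible sets $\mathcal Z$. So the solution can be chosen $1/k_0$-integral, with $k_0$ depending only on $r$. Take the corresponding convex combination of half-integral routings in $G$, and concatenate its paths as the routing on $T$ prescribes. The result is $1/(2k_0)$-integral, meets $D$, and routes $1/L$ of every unit demand. □

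## 5 Concluding remarks

Our lower bounds require the large demand to lie on an edge of a matching of size three. We have not classified the families whose only unbounded demands lie on other edges. The smallest such case is a three-edge path together with a disjoint edge, with the large demand on the middle edge of the path.

This case does behave differently, at least for approximate solutions. Suppose that three terminals $a_1,a_2,a_3$ cover all edges of $H$. Let $\beta$ be the total demand on the edges not contained in $\{a_1,a_2,a_3\}$. Then
$$\mathrm{loss}_{2k}(q)\le3\beta/k\qquad(k\ge4\text{ even}),$$
whatever the demands inside the triangle are.

To see this, take a feasible multiflow and multiply the paths counted in $\beta$ by $1-3/k$. Let $g_i$ be the signed flow out of $a_i$ formed by its scaled paths and by half of every path between $a_i$ and another $a_j$. Put $\varphi_i=g_1+g_2+g_3-2g_i$. Then $|\varphi_i|\le c$. The halves cancel in $\sum\varphi_i=\sum g_i$, so $|\sum\varphi_i|\le(1-3/k)c$.

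Round each $\varphi_i$ to a $1/k$-integral flow with the same supplies, moving each value to an adjacent multiple of $1/k$. The three rounded flows and their sum all respect $c$. This says exactly that the new flows $g_i=(\varphi_j+\varphi_l)/2$, for $\{i,j,l\}=\{1,2,3\}$, satisfy $\sum|g_i|\le c$. They decompose into the required multiflow.

We do not know whether the fractionality is also bounded in this situation for fixed $\beta$. Two further questions remain: whether demands $1,1,D$ have unbounded fractionality under the Euler condition, and whether the factor $\log\log r$ in Theorem 1.5 is necessary.
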